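# Mean Field Theory of Deep Linear Network Training at Growing Depth: Sharp Error, Threshold, and Depth Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordelon and Pehlevan derived a dynamical mean field theory (DMFT) for gradient descent in deep linear networks by sending width, input dimension and sample size to infinity at fixed depth. We determine how deep a network can be before this theory fails. We assume Gaussian weights, a scalar output, bounded data covariances and a fixed number of steps. The learning rate and richness lie in an explicit depth-dependent range, which reduces to theirs at fixed depth and aspect ratios. We prove that the error of the theory is $O(\sqrt{\Lambda/N})$ in probability. Here $N$ is the width and $\Lambda$ is an effective depth, equal to $L+1$ for $L$ hidden layers without skip connections. The constant does not depend on depth, input dimension, sample size or residual branch scales. For isotropic test data the rate is attained, and the theory is asymptotically exact if and only if $\Lambda/N\to0$. For networks without skip connections we also obtain two depth limits. When $1\ll L\ll N$, training follows matrix Riccati equations in layer time. When $L\propto N$, the loss curve converges in law to a generically random limit, for fixed data and for Gaussian data whose dimension and sample size are proportional to $N$.

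## 1 Introduction

Bordelon and Pehlevan (2025) describe the training of a randomly initialized deep linear network by closed equations for correlation and response functions. Their equations retain the effects of limited width and limited data, because the width $N$, input dimension $D$ and sample size $P$ diverge together. The derivation is a saddle point calculation at fixed depth $L$. It gives no error bound, and a large depth limit is taken only for residual networks with branch scale $1/\sqrt L$.

Depth is hard to include because a product of $L$ Gaussian layers has operator norm of order $\sqrt L$. Estimates made one layer at a time lose a factor exponential in $L$.

***How large can the depth be before the mean field description fails, and what describes training at and below that threshold?***

We answer this for Gaussian initialization, scalar output, a fixed number of steps, the data bounds (3) and the hyperparameter range (4).

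- We prove a finite-size version of the DMFT with error $O(\sqrt{\Lambda/N})$, uniformly over depth, branch scales, input dimension and hyperparameters (Theorem 1). For isotropic Gaussian data with batch size at least proportional to $D$, the data-averaged equations hold with an extra error $O(D^{-1/2})$ (Corollary 2).
- For isotropic test data, we show that this rate is optimal and that $\Lambda=o(N)$ is necessary, for every choice of branch scales (Theorem 3).
- Without skip connections, we derive an infinite depth limit with feature learning in which limited width effects survive. Finite networks approach it with error $O(\sqrt{L/N}+1/L)$ (Theorem 4).
- Without skip connections, we construct the limit at $L\propto N$ for two classes of data. One of them includes the case where $L,N,D,P$ are all proportional (Theorem 5).

The proof has two main steps. First, the training trajectory is a locally Lipschitz function of finitely many overlaps of the *initial* weights. Second, the Wick expansion of each overlap is dominated by a series in $1/N$ with nonnegative coefficients. A crude bound on this series at width $\lceil\Lambda\rceil$ then gives the sharp bound at every larger width.

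### 1.1 Related Works

**Fixed Depth.** General theorems on iterations with Gaussian matrices give proportional limits when the number of matrix multiplications is fixed (Yang, 2020; see also Celentano et al., 2021). Chizat et al. (2022) represent the infinite width limit of a three-layer linear network as a network on $\ell^2$, with mean square error $N^{-1+\epsilon}$ at fixed $D$. Our Appendix C uses a representation of this kind, built from the creation operators of free probability (Voiculescu, 1991). Hayou (2025) proves learning rate transfer across width at fixed depth and data.

**Residual Networks.** The closest rigorous result is that of Zhang and Hayou (2026). For linear networks with branch scale $1/\sqrt L$ and a fixed dataset, they prove that the width and depth limits commute over finitely many steps. With gradient clipping they obtain the rate $N^{-1/2}+L^{-1/2}$. Like them, we expand the trained fields along the initial propagators. In their setting $\Lambda$ is bounded and $D/N\to0$. Our width estimate allows unbounded $\Lambda$ and any $D/N$, and needs no clipping. Chaintron et al. (2026) treat residual networks whose depth limit is an ordinary differential equation.

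**Depth Comparable to Width.** At initialization, the role of $L/N$ is well understood (Hanin and Nica, 2020; Li et al., 2022; Bassetti et al., 2024). Akemann et al. (2019) study singular values of complex Gaussian products in this regime. Hanin and Zlokapa (2023) identify $LP/N$ as the effective depth of Bayesian linear networks, and our parameter $\kappa$ is its dynamical counterpart. These works do not follow gradient descent.

**Depth Scaling of Hyperparameters.** For $\kappa\to0$ and no skip connections, our scaling gives $\eta\gamma_0\propto L^{-3/2}$. This exponent comes from the first-step analyses of Jelassi et al. (2023) and Chizat and Netrapalli (2023), and the latter also scale the output with depth. Bhandarkar and Hanin (2026) compute the infinite width feature kernels of linear networks after one step.

**Wick Expansions.** Bounding a Wick sum by that of a simpler Gaussian model is a known device (Haagerup and Thorbjørnsen, 1999). We use it to compare two widths at the same depth.

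## 2 Deep Linear Networks of Any Depth and Branch Scale

Let $E_0=\mathbb R^D$, $E_1=\dots=E_L=\mathbb R^N$ and $E_{L+1}=\mathbb R$. The trainable matrices $A_\ell:E_\ell\to E_{\ell+1}$ start with independent $\mathcal N(0,1/N)$ entries. Fix $\theta_\ell\in(0,1]$ with $\theta_0=\theta_L=1$, and set

$$
W_\ell=\sqrt{1-\theta_\ell}\,I+\sqrt{\theta_\ell}\,A_\ell,\qquad f(x)=w\cdot x=\gamma_0^{-1}W_L\cdots W_0\,x. \tag{1}
$$

We call the network *plain* if all $\theta_\ell=1$. A residual layer $I+\beta A_\ell$ corresponds to $\theta_\ell=\beta^2/(1+\beta^2)$, after an overall scalar is absorbed into $\gamma_0$ and $\eta$.

Step $t$ is a gradient step of size $\eta\gamma_0^2$ on $\frac12w\cdot\Sigma_tw-b_t\cdot w$:

$$
\begin{gathered}
W_\ell(t+1)=W_\ell(t)+\eta\gamma_0\theta_\ell\,g^{\ell+1}(t)h^\ell(t)^\top,\\
g^{L+1}=1,\quad g^\ell=W_\ell^\top g^{\ell+1},\quad w=g^0/\gamma_0,\quad h^0=b_t-\Sigma_tw,\quad h^{\ell+1}=W_\ell h^\ell .
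\end{gathered}\tag{2}
$$

A batch $(X,y)$ of size $P$ has $\Sigma_t=X^\top X/P$ and $b_t=X^\top y/P$, so (2) includes full batch and stochastic gradient descent. We track a loss

$$\mathcal L(t)=c_*-2b_*\cdot w(t)+w(t)\cdot\Sigma_*w(t),$$

which may be a train or a test loss. We also track $C_h^\ell(t,s)=h^\ell(t)\cdot h^\ell(s)$ and $C_g^\ell(t,s)=g^\ell(t)\cdot g^\ell(s)$.

Fix a horizon $T$ and a constant $K\ge1$. The data are deterministic, or independent of the weights and conditioned on. We assume that for some effective dimension $d\ge1$,

$$
0\preceq\Sigma_i\preceq KI,\qquad \operatorname{tr}\Sigma_i\le Kd,\qquad |b_i|\le K\qquad(i=0,\dots,T,*). \tag{3}
$$

One can take $d=D$ for isotropic data and $d=1$ for spectra of bounded trace. Define

$$\Lambda=\sum_{\ell=0}^L\theta_\ell,\qquad \kappa=\frac{\Lambda d}{N},\qquad\rho=\sqrt{1+\kappa},\qquad\lambda=\frac{\kappa}{1+\kappa}.$$

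The hyperparameters are

$$
\eta=\frac{\bar\eta}{\Lambda\rho^2},\qquad\gamma_0=\frac{\bar\gamma\rho}{\sqrt\Lambda},\qquad(\bar\eta,\bar\gamma)\in\mathcal K=[0,K]\times[1/K,K]. \tag{4}
$$

Suppose $d=D$ and $\nu=N/D$ is fixed. If $L$ is fixed, or if $\beta=\beta_0/\sqrt L$, then (4) contains any constant $\eta,\gamma_0>0$ for a suitable $K$. These are the regimes of Bordelon and Pehlevan. For plain networks of growing depth at fixed $\nu$, the scales in (4) are $\eta\sim L^{-2}$ and $\gamma_0\sim1$. If instead $N\gtrsim Ld$, they are $\eta\sim L^{-1}$ and $\gamma_0\sim L^{-1/2}$.

### 2.1 Mean Field Equations with a Depth-Uniform Error

In the DMFT the hidden fields are scalar processes, while $g^0,h^0,w$ remain in $\mathbb R^D$. They are driven by independent centered Gaussian processes:

- $u^\ell$ with covariance $C_h^{\ell-1}$, for $1\le\ell\le L$;
- $r^\ell$ with covariance $C_g^{\ell+1}$, for $1\le\ell\le L$;
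- $r^0\in\mathbb R^D$ with covariance $N^{-1}C_g^1\otimes I_D$.

For $0\le\ell<L$ and $0\le \ell\le L$ respectively,

$$
\begin{aligned}
h^{\ell+1}(t)&=\sqrt{1-\theta_\ell}\,h^\ell(t)+\sqrt{\theta_\ell}\Big[u^{\ell+1}(t)+\sum_{s\le t}R_{hr}^\ell(t,s)g^{\ell+1}(s)\Big]+\eta\gamma_0\theta_\ell\sum_{s<t}C_h^\ell(t,s)g^{\ell+1}(s),\\
g^\ell(t)&=\sqrt{1-\theta_\ell}\,g^{\ell+1}(t)+\sqrt{\theta_\ell}\Big[r^\ell(t)+\sum_{s<t}R_{gu}^{\ell+1}(t,s)h^\ell(s)\Big]+\eta\gamma_0\theta_\ell\sum_{s<t}C_g^{\ell+1}(t,s)h^\ell(s).
\end{aligned}\tag{5}
$$

The boundary conditions are $g^{L+1}=1$, $R_{gu}^{L+1}=0$, $w=g^0/\gamma_0$ and $h^0=b_t-\Sigma_tw$. Correlations and the loss are now expectations. The responses are

$$R^\ell_{hr}(t,s)=\frac{\partial h^\ell(t)}{\partial r^\ell(s)},\qquad R^\ell_{gu}(t,s)=\frac{\partial g^\ell(t)}{\partial u^\ell(s)}\quad(\ell\ge1),\qquad R_{hr}^0(t,s)=\frac1N\operatorname{tr}\frac{\partial h^0(t)}{\partial r^0(s)}.$$

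A derivative means the coefficient in the affine expansion generated by (5). The system is an explicit recursion in the order $g^L(t),\dots,g^0(t),h^0(t),\dots,h^L(t)$, so it has exactly one solution. Up to normalization, these are the equations of Bordelon and Pehlevan, conditioned on the data and with the equal-time responses written out.

Let $\mu$ be the probability measure on layers with $\mu\{\ell\}=\theta_\ell/\Lambda$. Put $H_\ell=C_h^\ell/\rho^2$ and $G_\ell=C_g^{\ell+1}$. We compare the network with the DMFT through

$$
\mathrm{Err}=\sup_{\mathcal K}\max_{s,t\le T}\Big\{|\mathcal L(t)-\mathcal L^{\rm MF}(t)|+\|H(t,s)-H^{\rm MF}(t,s)\|_{L^2(\mu)}+\|G(t,s)-G^{\rm MF}(t,s)\|_{L^2(\mu)}\Big\}.
$$

**Theorem 1.** *Assume (3) and (4). For each $m\ge1$ there is $C=C(T,K,m)$ such that, for all $N,D,L,d,(\theta_\ell)$ and all $\delta\in(0,1]$,*

$$\mathbb P(\mathrm{Err}>\delta)\le C\Big(\frac{\Lambda}{N\delta^2}\Big)^m.$$

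**Averaging over the Data.** Let $x\sim\mathcal N(0,I_D)$ and $y=w_\star\cdot x+\sigma\epsilon$, with $|w_\star|=1$, $\epsilon\sim\mathcal N(0,1)$ and $0\le\sigma\le K$. In the data-averaged DMFT the input fields are also scalars. There $r^0$ has covariance $C_g^1/\nu$, the response is $R^0_{hr}=\nu^{-1}\partial h^0/\partial r^0$, and $v=1-g^0/\gamma_0$. For a full batch of size $P=\alpha D$,

$$
\Delta(t)=u_\Delta(t)+\frac1\alpha\sum_{s<t}\frac{\partial v(t)}{\partial u^0(s)}\Delta(s)+\sigma\epsilon,\qquad
h^0(t)=u^0(t)+\sum_{s\le t}\frac{\partial\Delta(t)}{\partial u_\Delta(s)}v(s). \tag{6}
$$

The independent Gaussian sources $u_\Delta$ and $u^0$ have covariances $C_v$ and $C_\Delta/\alpha$, where $C_v,C_\Delta$ are the correlations of $v,\Delta$. The test loss is $C_v(t,t)+\sigma^2$ and the train loss is $C_\Delta(t,t)$. For online SGD with fresh batches of size $\alpha D$, one has instead $h^0=u^0+v$, where $u^0$ is white in time with variance $(C_v(t,t)+\sigma^2)/\alpha$.

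**Corollary 2.** *Take these data with $\alpha\ge1/K$, and assume (4) with $d=D$. Measure $\mathrm{Err}$ against the data-averaged DMFT, using the test loss or the full batch train loss. Then for $\delta\in(0,1]$,*

$$\mathbb P(\mathrm{Err}>\delta)\le C(T,K,m)\,\delta^{-2m}\Big(\frac\Lambda N+\frac1D\Big)^m .$$

### 2.2 The Depth Threshold

**Theorem 3.** *Assume (3) and (4), with $\Sigma_*=I$, $|b_*|=1$ and $d=D$.*

1. *If $\Lambda\le KN$, there is $c=c(K)>0$ such that $\mathbb P\big(|\mathcal L(0)-x|\ge c\sqrt{\Lambda/N}\big)\ge c$ for every real $x$.*
2. *If $\Lambda/N\to\infty$ with $\bar\gamma$ fixed, then $\mathcal L^{\rm MF}(0)-\mathcal L(0)\to\bar\gamma^{-2}$ in probability.*

*Hence, along any sequence of such problems, $\mathrm{Err}\to0$ in probability if and only if $\Lambda/N\to0$.*

By the first statement, no deterministic theory has a better rate. For plain networks the condition is $L=o(N)$. For residual networks with $N\to\infty$ it is $L\beta^2/(1+\beta^2)=o(N)$.

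## 3 An Infinite Depth Limit without Skip Connections

Under (4), plain networks have a depth limit. Its unknowns are matrices $\mathsf A,\mathsf B,H,G$, indexed by $t,s\in\{0,\dots,T\}$ and depending on layer time $\tau\in[0,1]$. The matrix $\mathsf A$ is lower triangular, $\mathsf B$ is strictly lower triangular, and $H,G$ are symmetric. Write $X_<$ for the strictly lower triangular part of $X$. The equations are

$$
\begin{aligned}
\partial_\tau\mathsf A&=\mathsf{ABA}+\bar\eta\bar\gamma H_<,&\qquad \partial_\tau H&=\mathsf{AB}H+H(\mathsf{AB})^\top+\mathsf AG\mathsf A^\top,\\
-\partial_\tau\mathsf B&=\mathsf{BAB}+\bar\eta\bar\gamma G_<,& -\partial_\tau G&=\mathsf{BA}G+G(\mathsf{BA})^\top+\mathsf BH\mathsf B^\top .
\end{aligned}\tag{7}
$$

At $\tau=1$ we impose $\mathsf B=0$ and $G(t,s)=1$. At $\tau=0$, let $\zeta(t)\in\mathbb R^D$ be centered Gaussian with covariance $\frac{\lambda}{\bar\gamma^2d}G\otimes I_D$, and impose

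$$
\begin{gathered}
w(t)=\zeta(t)+\frac{1-\lambda}{\bar\gamma}\sum_{s<t}\mathsf B(t,s)h^0(s),\qquad h^0(t)=b_t-\Sigma_tw(t),\\
\mathsf A(t,s)=\frac{\lambda}{\bar\gamma d}\operatorname{tr}\frac{\partial h^0(t)}{\partial\zeta(s)},\qquad H(t,s)=(1-\lambda)\,\mathbb E\,h^0(t)\cdot h^0(s).
\end{gathered}\tag{8}
$$

The predicted loss is the expected loss of this $w(t)$. Width and depth enter only through $\lambda$.

**Theorem 4.** *Assume (3) and (4). For every $\lambda\in[0,1]$, the problem (7)–(8) has a unique solution. The solution and its loss are $C(T,K)$-Lipschitz in $\lambda$. For a plain network, let $\mathrm{Err}_\infty$ be the error measured against this solution at $\tau=\ell/\Lambda$. Then for $\delta\in(0,1]$ and $C=C(T,K,m)$,*

$$\mathbb P\Big(\mathrm{Err}_\infty>\delta+\frac CL\Big)\le C\Big(\frac{L}{N\delta^2}\Big)^m .$$

**Feature Learning and Limited Width.** Both effects are visible after one step. The entry $\mathsf A(0,0)=-\lambda\operatorname{tr}\Sigma_0/(\bar\gamma d)$ is constant in $\tau$, and (7) gives

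$$G(1,0)=\cos\Big((1-\tau)\sqrt{\bar\eta\lambda\operatorname{tr}\Sigma_0/d}\Big).$$

At $\lambda=0$ it gives $G(1,1)=1+\frac13\bar\eta^2\bar\gamma^2|b_0|^2(1-\tau)^3$. At $\lambda=1$ the labels drop out of $\mathcal L-c_*$. So within (4), a deep plain network needs $N\gtrsim Ld$ to make progress on the target in a bounded number of steps.

**Hyperparameter Transfer.** Train two plain networks of sizes $(N,L)$ and $(N',L')$ on the same data. Outside the two exceptional events of Theorem 4, their losses differ by at most

$$2\delta+C\big(1/L+1/L'+|\lambda-\lambda'|\big)$$

everywhere on $\mathcal K$. A pair $(\bar\eta,\bar\gamma)$ that is optimal on $\mathcal K$ for one network is therefore optimal for the other up to twice this amount.

## 4 Depth Proportional to Width

**Theorem 5.** *Consider plain networks with $N\to\infty$ and $L/N\to a\in(0,\infty)$. Assume (3) and (4) with $\bar\eta,\bar\gamma$ fixed, and one of the following:*

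*(i) the data and $d$ are fixed, and $\Sigma_*\ne0$;*

*(ii) $d\to\infty$ and $\operatorname{tr}\Sigma_i/d\to s_i$ for every $i$, with $s_*>0$.*

*Then $(\mathcal L(t)-c_*)_{t\le T}$ converges in law. In case (ii), the limit depends only on $a,\bar\eta,\bar\gamma$ and the $s_i$. For each $t$ and $\bar\gamma$, the limit of $\mathcal L(t)-c_*$ is a nonconstant random variable for all but finitely many $\bar\eta\in[0,K]$.*

After conditioning on the sample, case (ii) covers the Gaussian data of Corollary 2 with $L,N,D,P$ all proportional. Appendix F builds the limit from infinite Gaussian arrays and the limiting top singular values of long matrix products.

## Discussion

For a fixed number of steps, two ratios organize training. The ratio $\Lambda d/N$ measures the limited width effects that the DMFT captures, and it may have any size. The ratio $\Lambda/N$ measures the fluctuations that the DMFT omits.

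**Limitations and Future Directions.** As in Bordelon and Pehlevan, the number of steps is fixed, and we do not track how constants depend on it. Our results therefore do not address late-time power laws. The lower bound in Theorem 3 is proved at $t=0$. Theorem 5 shows that randomness persists during training, but only for plain networks with $L\propto N$. We do not claim that (4) is the only scaling with a limit. Non-Gaussian weights and nonlinear activations are not covered.

## Appendix A. Reduction to Overlaps at Initialization

Unless stated otherwise, constants depend only on $T$, $K$ and the order of the moment being bounded.

### A.1 Unrolling the Updates

Let $M_{\ell,k}=W_{\ell-1}(0)\cdots W_k(0):E_k\to E_\ell$, with $M_{k,k}=I$. For $0\le k,\ell\le L$ define

$$
\mathsf P_\ell=\frac{M_{\ell,0}}\rho,\qquad \mathsf Q_{\ell k}=\mathbf 1_{k<\ell}\frac{M_{\ell,k+1}}{\sqrt\Lambda},\qquad \mathsf q_\ell=M_{L+1,\ell+1}^\top1,\qquad \mathsf z=\frac{\sqrt\Lambda}\rho M_{L+1,0}^\top1 .
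$$

Put $\bar h_\ell=h^\ell/\rho$ and $\bar g_\ell=g^{\ell+1}$. Their Gram matrices are $H_\ell$ and $G_\ell$. Sum the updates (2) over time, and iterate the forward and backward recursions over layers. Since $\eta\gamma_0\Lambda^{3/2}\rho=\bar\eta\bar\gamma$, we obtain exactly

$$
\begin{aligned}
\bar g_\ell(t)&=\mathsf q_\ell+\bar\eta\bar\gamma\sum_{s<t}\int \mathsf Q_{k\ell}^\top\bar h_k(s)\,G_k(s,t)\,\mu(dk),\\
w(t)&=\mathsf z/\bar\gamma+\bar\eta\sum_{s<t}\int\mathsf P_k^\top\bar h_k(s)\,G_k(s,t)\,\mu(dk),\\
\bar h_\ell(t)&=\mathsf P_\ell\big(b_t-\Sigma_tw(t)\big)+\bar\eta\bar\gamma\sum_{s<t}\int\mathsf Q_{\ell k}\bar g_k(s)\,H_k(s,t)\,\mu(dk).
\end{aligned}\tag{9}
$$

Define four classes of *words* recursively, with a new layer index $k$ at each use:

- a predictor word $\omega$ is $\mathsf z$ or $\mathsf P_k^\top\phi_k$;
- an error word $e$ is $b_i$ or $\Sigma_i\omega$;
- a forward word $\phi_\ell$ is $\mathsf P_\ell e$ or $\mathsf Q_{\ell k}\psi_k$;
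- a backward word $\psi_\ell$ is $\mathsf q_\ell$ or $\mathsf Q_{k\ell}^\top\phi_k$.

An *overlap* is a scalar $\phi_\ell\cdot\phi'_\ell$, $\psi_\ell\cdot\psi'_\ell$ or $e\cdot\omega$, viewed as a function of all its layer indices. Overlaps do not depend on $\bar\eta$ or $\bar\gamma$.

Identify the layers, in order, with consecutive subintervals of $[0,1]$ of lengths $\theta_\ell/\Lambda$. Then $\mu$ becomes Lebesgue measure, and each overlap becomes a step function on a unit cube.

### A.2 Stability

**Lemma 6.** *There are a finite list of overlaps and an exponent $p\ge2$, both depending only on $T$, with the following property. For each $(\bar\eta,\bar\gamma)$ there is a map $\Psi$, defined on all corresponding lists $\boldsymbol\Phi$ of $L^p$ functions, such that every network satisfies*

$$(H,G,\mathcal L-c_*)=\Psi(\boldsymbol\Phi)\quad\text{up to time }T.$$

*This includes networks whose layers are bounded operators between Hilbert spaces. With $H,G$ measured in $L^2$, the map $\Psi$ is Lipschitz on bounded sets, uniformly over $\mathcal K$. For fixed $\boldsymbol\Phi$ it is entire in $\bar\eta$.*

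*Proof.* Substitute (9) into itself until no fields remain on the right. This terminates because every integral term lowers the time index. Each field becomes a sum of at most $C(T)$ terms. Each term is a monomial in $\bar\eta,\bar\gamma^{\pm1}$ times the integral of a word of length at most $C(T)$ against a product of entries of $H$ and $G$. The fields at time $t$ involve only entries $(s,s')$ with $s<s'\le t$. For $\bar g(t)$ and $w(t)$, the entries of $H$ also satisfy $s'<t$.

Suppose all entries with both times less than $t$ are known. Pairing the first line of (9) with $\bar g_\ell(s)$, for $s<t$, gives

$$
G_\ell(s,t)=\bar g_\ell(s)\cdot\mathsf q_\ell+\bar\eta\bar\gamma\sum_{s'<t}\int_{k>\ell}\big[\bar g_\ell(s)\cdot\mathsf Q_{k\ell}^\top\bar h_k(s')\big]G_k(s',t)\,dk .
$$

This is a linear Volterra system. Its forcing term and kernel are sums of integrals of overlaps multiplied by known entries. Once it is solved, $G_\ell(t,t)$ and $\mathcal L(t)-c_*$ are explicit sums of such integrals.

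Pairing the third line of (9) with $\bar h_\ell(s)$ then gives a linear Volterra system over $k<\ell$ for $(H_\ell(s,t))_{s<t}$. After that, $H_\ell(t,t)$ is explicit. These operations make sense for arbitrary functions in place of the overlaps, and they define $\Psi$.

By Hölder's inequality, a product followed by partial integration is a bounded multilinear map from $L^{Cq}$ to $L^q$, for every $q\ge2$.

A Volterra equation $x=f+\mathcal Vx$ with square integrable kernel $\mathcal V$ has a unique $L^2$ solution. Cauchy–Schwarz and Gronwall's inequality give

$$\|x\|_2^2\le2\|f\|_2^2\,e^{2\|\mathcal V\|_2^2},\qquad\|x\|_q\le\|f\|_q+\|\mathcal V\|_q\|x\|_2 .$$

The difference of two solutions solves the same equation with forcing $f-f'+(\mathcal V-\mathcal V')x'$. So the solution map is Lipschitz on bounded subsets of $L^q$. It is also holomorphic, since $I-\mathcal V$ is invertible for every complex Volterra kernel.

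The map $\Psi$ is a composition of at most $C(T)$ such operations, which proves the lemma. ∎

## Appendix B. Concentration of the Overlaps

### B.1 A Crude Bound When Width and Effective Depth Are Comparable

Split each $\Sigma_i$ into two square roots. Every overlap is then a product of at most $C(T)$ of the following factors and their transposes:

$$
\mathsf P_k\Sigma_i^{1/2},\quad \mathsf P_kb_i,\quad\Sigma_i^{1/2}\mathsf z,\quad b_i\cdot\mathsf z,\quad\mathsf Q_{\ell k},\quad\mathsf q_k. \tag{10}
$$

**Lemma 7.** *Let any number $\rho\ge1$ be used to define $\mathsf P$ and $\mathsf z$. Suppose that $1/K'\le\Lambda/N\le K'$, $\operatorname{tr}\Sigma_i\le K'\rho^2$ and $|b_i|\le K'$. Then the Frobenius norms of the factors (10), and all overlaps in the list, have $m$-th moments bounded by $C(T,K',m)$.*

*Proof.* For a unit vector $x$ and $\ell<L$, write $|W_\ell x|^2=1+Z_\ell$, where

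$$Z_\ell=2\sqrt{\theta_\ell(1-\theta_\ell)}\;x\cdot A_\ell x+\theta_\ell(|A_\ell x|^2-1).$$

The first term is absent for $\ell=0$. The law of $Z_\ell$ does not depend on $x$, and

$$
\mathbb EZ_\ell=0,\qquad\mathbb EZ_\ell^2=\frac{4\theta_\ell-2\theta_\ell^2}{N},\qquad\|Z_\ell\|_{L^m}\le C_m\sqrt{\theta_\ell/N}. \tag{11}
$$

For integer $m$, the binomial formula gives $\mathbb E(1+Z_\ell)^m\le1+C_m\theta_\ell/N$. By independence, $\mathbb E|M_{\ell,k}x|^{2m}\le e^{C_m\Lambda/N}$ for $k\le\ell\le L$. Applying Minkowski's inequality over the columns of a deterministic matrix $B$ gives

$$\big\|\,\|M_{\ell,k}B\|_F^2\big\|_{L^m}\le C\|B\|_F^2,\qquad\big\|\,\|M_{L+1,k}B\|_F^2\big\|_{L^m}\le C\|B\|_F^2/N .$$

The second bound follows by conditioning on $M_{L,k}$. Taking $B=\Sigma_i^{1/2}$, $b_i$ or $I_N$, and noting $\mathsf q_L=1$, bounds the factors. Hölder's inequality bounds their products. ∎

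### B.2 The Wick Expansion

Fix an overlap $\Phi$ and the values of its indices. In $\Phi^m$, expand each $W_\ell$ into its identity part and its Gaussian part, and apply Wick's formula. A *diagram* $\pi$ is a choice of these parts together with a pairing of the Gaussian letters, each pair lying in one layer.

Call the positions between consecutive Gaussian letters, and the two ends of each copy of $\Phi$, *slots*. A pair contributes $1/N$. It joins the slots on the row sides of its two letters, and it joins the slots on their column sides. Each resulting class of slots contributes a factor:

- a hidden class contributes $N$;
- a closed input class contributes $\operatorname{tr}F$, where $F$ is a product of matrices $\Sigma_i$, nonempty by (10);
- an open input class contributes $b_i\cdot Fb_{i'}$;
- an output class contributes $1$.

Let $j(\pi)$ be the number of closed input classes, and put

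$$\chi(\pi)=\#\text{pairs}-\#\text{hidden classes}-j(\pi).$$

Then

$$
\mathbb E\Phi^m=\sum_\pi a_\pi\,\varpi_\pi\,N^{-\chi(\pi)},\qquad \varpi_\pi=\prod_{\rm closed}\frac{\operatorname{tr}F}N\prod_{\rm open}b_i\cdot Fb_{i'} . \tag{12}
$$

The coefficient $a_\pi\ge0$ collects the powers of $\sqrt{\theta_\ell}$, $\sqrt{1-\theta_\ell}$, $\sqrt\Lambda$ and $\rho$. There are at most $C(T,m)$ data factors, so (3) gives $|\varpi_\pi|\le C(d/N)^{j(\pi)}$.

Call a copy of $\Phi$ *isolated* if none of its letters is paired with a letter of another copy.

**Lemma 8.** *Every diagram has $\chi\ge0$. If no copy is isolated, then $\chi\ge m/2$. For $m=1$, we have $\chi=0$ exactly when the pairing is noncrossing and each pair consists of a matrix and its transpose.*

*Proof.* Form a graph whose edges are the pairs and whose vertices are the classes, with all open input classes and output classes merged into one root. Each copy traces a closed walk from the root, so the graph is connected. Its cycle space has dimension $\chi$, so $\chi\ge0$.

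Modulo 2, the walk of a copy consists of the edges it shares with other copies. Group the copies into clusters connected through shared edges. A sum of these walks vanishes modulo 2 exactly when it ranges over a union of clusters. The walks therefore span a space of dimension $m-\#\text{clusters}$. If no copy is isolated, this dimension is at least $m/2$.

For $m=1$, the condition $\chi=0$ says that the graph is a tree. A closed walk that uses each edge of a tree twice crosses it once in each direction, in noncrossing order. Conversely, a noncrossing pairing of opposite letters gives a tree, as one sees by repeatedly removing an adjacent pair. ∎

### B.3 Comparison with a Narrow Network

Let $\Phi^\infty$ be the sum of the terms with $\chi=0$ in (12) for $m=1$.

**Lemma 9.** *If $\Lambda\le N$, then $|\Phi^\infty|\le C$ and $\|\Phi-\Phi^\infty\|_{L^m(\mathbb P)}\le C\sqrt{\Lambda/N}$, uniformly in the layer indices.*

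*Proof.* Set $N_0=\lceil\Lambda\rceil\le N$ and $D_0=\lceil dN_0/N\rceil\le2\rho^2$. Consider an auxiliary network of width $N_0$ and input dimension $D_0$, with the same $L$, $\theta_\ell$ and normalizing constants $\Lambda,\rho$. Let all its $\Sigma_i$ equal $I$, and let all its $b_i$ equal one fixed unit vector.

Its expansion (12) has the same diagrams and the same $a_\pi$, with $\varpi_\pi=(D_0/N_0)^{j(\pi)}\ge(d/N)^{j(\pi)}$. Lemma 7 applies to it, so

$$
\sum_\pi a_\pi(d/N)^{j(\pi)}N_0^{-\chi(\pi)}\le C. \tag{13}
$$

Every term of (13) is nonnegative. For the original network and any $x\ge0$, it follows that

$$\sum_{\chi(\pi)\ge x}a_\pi|\varpi_\pi|N^{-\chi(\pi)}\le C(N_0/N)^x.$$

With $m=1$ and $x=0,1$, this gives $|\Phi^\infty|\le C$ and $|\mathbb E\Phi-\Phi^\infty|\le CN_0/N$.

By inclusion–exclusion, $\mathbb E(\Phi-\mathbb E\Phi)^m$ is the part of (12) with no isolated copy. By Lemma 8 it is at most $C(N_0/N)^{m/2}$. Take $m$ even and use $N_0\le2\Lambda$. ∎

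## Appendix C. Identification of the Mean Field Equations

### C.1 A Deterministic Network

Take every hidden space to be $\mathcal H=\ell^2$, and keep the output space $\mathbb R$. Take the input space to be

$$\mathcal E_0=\mathbb R^D\oplus(\mathbb R^{D\times D}\otimes\mathcal H),$$

with the Frobenius inner product on matrices. The $\Sigma_i$ act by left multiplication on both summands, and the $b_i$ lie in the first.

Choose isometries $U_0,\dots,U_{L-1},V_1,\dots,V_L$ into $\mathcal H$ with mutually orthogonal ranges. The domain of $U_\ell$ is layer $\ell$, and that of $V_\ell$ is layer $\ell+1$. Set $U_L=0$ and $V_0x=N^{-1/2}I_D\otimes x$. For any $D\times D$ matrix $F$,

$$
V_0^*FV_0=\frac{\operatorname{tr}F}{N}\,I,\qquad V_0^*Fb_i=0. \tag{14}
$$

Run (2) from $A_\ell=U_\ell+V_\ell^*$.

**Lemma 10.** *This network has overlaps $\Phi^\infty$. Its correlations and loss are those of (5).*

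*Proof.* Expand an overlap into monomials in the $U$'s, the $V$'s and their adjoints. Suppose a starred letter stands immediately to the left of an unstarred one, with only data matrices between them. The product vanishes unless the letters are mutual adjoints. In that case it is $I$, or it is the scalar in (14).

If letters remain but there is no such pair, then the rightmost letter is starred or the leftmost is unstarred. The monomial then vanishes, by (14) or because $U_L=0$.

The surviving terms are thus the noncrossing pairings of matrices with their transposes. Their weights agree with (12), because removing an adjacent Wick pair replaces $A_0FA_0^\top$ by $(\operatorname{tr}F/N)I$ and any other pair that occurs by $I$. Lemma 8 gives the first claim.

For the second claim, define $u^{\ell+1}(t)=U_\ell h^\ell(t)$ and $r^\ell(t)=V_\ell g^{\ell+1}(t)$. The hidden families $u^\ell,r^\ell$ are mutually orthogonal, and their Gram matrices are the covariances prescribed in Section 2.1. At the input,

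$$Fr^0(t)\cdot F'r^0(s)=N^{-1}\operatorname{tr}(F^\top F')\,C_g^1(t,s),\qquad Fr^0(t)\cdot F'b_i=0.$$

These also equal the corresponding Gaussian expectations.

Proceed in the order of the recursion (5). Assume that each field computed so far has the same expansion in the sources as in (5). Orthogonality and (14) then give

$$V_\ell^*h^\ell(t)=\sum_{s\le t}R^\ell_{hr}(t,s)g^{\ell+1}(s),\qquad U_\ell^*g^{\ell+1}(t)=\sum_{s<t}R_{gu}^{\ell+1}(t,s)h^\ell(s).$$

Inserting these identities in (2) gives (5) for the next field. The expansions therefore agree throughout, and so do the correlations and the loss. ∎

### C.2 Proof of Theorem 1

The claim is trivial if $\Lambda>N$. Otherwise let $X=\|\boldsymbol\Phi-\boldsymbol\Phi^\infty\|_{p}$. Lemma 9, Fubini's theorem and Jensen's inequality give $\mathbb EX^{2m}\le C(\Lambda/N)^m$ and $\|\boldsymbol\Phi^\infty\|_p\le C$.

By Lemmas 6 and 10, there is $C_1\ge1$ such that $\mathrm{Err}\le C_1X$ whenever $X\le1$. Hence $\mathbb P(\mathrm{Err}>\delta)\le\mathbb P(X>\delta/C_1)$, and Markov's inequality finishes the proof. ∎

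### C.3 Proof of Corollary 2

Put $Y=X^\top/\sqrt P$, where $X$ is now the data matrix, and let $\hat\epsilon$ be the noise vector divided by $\sqrt P$. Then $\Sigma_t=YY^\top$ and $b_t=Y(Y^\top w_\star+\sigma\hat\epsilon)$. By the Gaussian operator norm bound, (3) holds with $d=D$ and a larger $K$, outside an event of probability $Ce^{-cD}$.

The data enter $\Phi^\infty$ and $c_*$ only through a bounded number of statistics: $D^{-1}\operatorname{tr}F$, $b_i\cdot Fb_{i'}$ and $|Y^\top w_\star+\sigma\hat\epsilon|^2$. We claim that each is within $CD^{-1/2}$ of its noncrossing value in every $L^m$.

To see this, replace $\hat\epsilon$ by a unit vector, at a cost $O(P^{-1/2})$. Write each normalized trace as an average of diagonal entries. Lemma 8 then applies to the Wick expansion in $Y$. This expansion has boundedly many diagrams, each of weight $\alpha^{-j}D^{-\chi}$ with $j\ge0$, and the claim follows.

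Each $\varpi_\pi$ is $(d/N)^{j(\pi)}$ times a monomial of bounded degree in these statistics. By (13), replacing the statistics by their noncrossing values changes $\Phi^\infty$ by at most $C$ times the largest discrepancy.

The modified overlaps again belong to a deterministic network. Take the input and sample spaces to be copies of $\ell^2$. Put $Y=\alpha^{-1/2}U+V^*$ with isometries $U,V$, and let $V_0$ be $\nu^{-1/2}$ times an isometry. Choose the unit vector $w_\star$ and the ranges of $U$ and $V_0$ mutually orthogonal. Choose the unit vector $\hat\epsilon$ orthogonal to the range of $V$. The reduction in Lemma 10 shows that this network realizes the noncrossing values. It also shows that (14) holds with $\operatorname{tr}F/D$ replaced by its noncrossing value.

Now set $v=w_\star-w$, $\Delta=Y^*v+\sigma\hat\epsilon$, $u_\Delta=Vv$ and $u^0=\alpha^{-1/2}U\Delta$. Since $h^0=Y\Delta$, the induction in Lemma 10 gives (6).

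For online SGD, use a separate triple $(U,V,\hat\epsilon)$ at each step, with the ranges of the $U$'s orthogonal. Then $v(t)$ has no component in the current range of $U$, and $h^0(t)=u^0(t)+v(t)$. In both cases we conclude with Lemma 6 and Markov's inequality, as in C.2. ∎

## Appendix D. Proof of Theorem 3

We have $w(0)=\mathsf z/\bar\gamma$, where

$$
\mathsf z=\sqrt{\Lambda/(N\rho^2)}\;|\mathsf q_0|\,\xi \tag{15}
$$

and $\xi\sim\mathcal N(0,I_D)$ is independent of $\mathsf q_0$. In law, $|\mathsf q_0|^2=\prod_{\ell=1}^L(1+Z_\ell)$ with independent factors satisfying (11). Thus $\operatorname{Var}|\mathsf q_0|^2\ge2(\Lambda-1)/N\ge\Lambda/N$.

The variables $b_*\cdot\mathsf z$ and $|\mathsf z|^2$ are uncorrelated by symmetry, and $\mathbb E[|\mathsf z|^2\mid\mathsf q_0]=\lambda|\mathsf q_0|^2$. Therefore

$$\operatorname{Var}\mathcal L(0)\ge\Big(\frac{4(1-\lambda)}{\bar\gamma^2}+\frac{\lambda^2}{\bar\gamma^4}\Big)\frac\Lambda N\ge c\,\frac\Lambda N.$$

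If $\Lambda\le KN$, the centered fourth moment of $\mathcal L(0)$ is at most $C(\Lambda/N)^2$. This follows from Lemma 9 when $\Lambda\le N$, and from Lemma 7 otherwise. Hence $\|\mathcal L(0)-x\|_{L^4}\le C\|\mathcal L(0)-x\|_{L^2}$ for every $x$. The Paley–Zygmund inequality gives statement 1.

For statement 2, Cauchy–Schwarz, Hölder's inequality and (11) give

$$1-\mathbb E\sqrt{1+Z_\ell}=\tfrac12\mathbb E\big(\sqrt{1+Z_\ell}-1\big)^2\ge\tfrac18(\mathbb E|Z_\ell|)^2\ge\frac{(\mathbb EZ_\ell^2)^3}{8\,\mathbb EZ_\ell^4}\ge c\,\frac{\theta_\ell}N .$$

So $\mathbb E|\mathsf z|\le\mathbb E|\mathsf q_0|\le e^{-c(\Lambda-1)/N}\to0$, and $\mathcal L(0)-c_*\to0$ in probability. On the other hand, (5) gives $\mathcal L^{\rm MF}(0)-c_*=\lambda/\bar\gamma^2$, and $\lambda\to1$.

The equivalence follows from Theorem 1 and these two statements, by passing to subsequences. ∎

## Appendix E. Proof of Theorem 4

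For a plain network, define from the solution of (5)

$$\mathsf A_\ell=\frac{\sqrt\Lambda}\rho\big(R_{hr}^{\ell-1}+\eta\gamma_0(C_h^{\ell-1})_<\big),\qquad\mathsf B_\ell=\rho\sqrt\Lambda\big(R_{gu}^{\ell+1}+\eta\gamma_0(C_g^{\ell+1})_<\big).$$

As vectors indexed by time, the fields in layer $1\le\ell\le L$ satisfy

$$h^\ell=u^\ell+\rho\Lambda^{-1/2}\mathsf A_\ell g^\ell,\qquad g^\ell=r^\ell+\rho^{-1}\Lambda^{-1/2}\mathsf B_\ell h^\ell.$$

Put $J=(I-\mathsf A_\ell\mathsf B_\ell/\Lambda)^{-1}$ and $\tilde J=(I-\mathsf B_\ell\mathsf A_\ell/\Lambda)^{-1}$. Both are finite geometric series, since the products are strictly lower triangular. Solving for the fields gives

$$
\begin{aligned}
H_\ell&=J\big(H_{\ell-1}+\Lambda^{-1}\mathsf A_\ell G_\ell\mathsf A_\ell^\top\big)J^\top,&\quad\mathsf A_{\ell+1}&=J\mathsf A_\ell+\Lambda^{-1}\bar\eta\bar\gamma(H_\ell)_<,\\
G_{\ell-1}&=\tilde J\big(G_\ell+\Lambda^{-1}\mathsf B_\ell H_{\ell-1}\mathsf B_\ell^\top\big)\tilde J^\top,&\mathsf B_{\ell-1}&=\tilde J\mathsf B_\ell+\Lambda^{-1}\bar\eta\bar\gamma(G_{\ell-1})_< .
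\end{aligned}\tag{16}
$$

At the output, $G_L(t,s)=1$ and $\mathsf B_L=\Lambda^{-1}\bar\eta\bar\gamma(G_L)_<$. At the input, the substitution $\zeta=r^0/\gamma_0$ shows that (8) holds exactly for $\mathsf B_0$, $G_0$, $H_0$ and $\mathsf A_1-\Lambda^{-1}\bar\eta\bar\gamma(H_0)_<$.

The terms of order $1/\Lambda$ in (16) are the right sides of (7). To show that the quadratic terms cause no blow-up, we induct on $t$. Suppose that all entries with both times less than $t$ exist uniquely, are bounded and Lipschitz in $\tau$, and approximate their discrete versions within $C/\Lambda$.

*Backward step.* Let $X=(\mathsf B(t,s),G(t,s))_{s<t}$. By triangularity, in row $t$ of a product $\mathsf{BAB}\cdots$ only the first factor carries the time $t$. So the equations (7) for $X$ are affine in $X$, with coefficients known from earlier times:

$$-\partial_\tau X=F(\tau)X+f(\tau).$$

They have a unique bounded Lipschitz solution on $[0,1]$. For the same reason, (16) takes the affine form

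$$X_{\ell-1}=X_\ell+\Lambda^{-1}\big[(F(\ell/\Lambda)+O(\Lambda^{-1}))X_\ell+f(\ell/\Lambda)+O(\Lambda^{-1})\big].$$

The discrete Gronwall inequality gives $|X_\ell-X(\ell/\Lambda)|\le C/\Lambda$. The entry $G(t,t)$ is then an integral of known functions, and its discrete version is a Riemann sum up to $O(1/\Lambda)$.

*Input step.* In (8), row $t$ of $\mathsf A$ and of $H$, and the loss at time $t$, are polynomials of bounded degree in quantities that are now known. These are $\lambda$, $\bar\gamma^{-1}$, entries of $\mathsf B$ and $G$, and statistics $d^{-1}\operatorname{tr}F$ and $b_i\cdot Fb_{i'}$. Every trace contains a factor $\Sigma_i$, so (3) bounds all the statistics. The errors remain $O(1/\Lambda)$.

*Forward step.* The equations for $(\mathsf A(t,s))_{s\le t}$ and $(H(t,s))_{s<t}$ are affine in these unknowns. Indeed, row $t$ of $\mathsf B$ and of $G$ is known, and every factor $\mathsf B$ strictly lowers the time index. The argument of the backward step applies, and $H(t,t)$ follows by integration.

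This completes the induction. The same induction, applied to two solutions of (7)–(8), gives Lipschitz dependence on $\lambda$. The DMFT is thus within $C/L$ of the solution, and Theorem 1 gives the probability bound. ∎

## Appendix F. Proof of Theorem 5

Constants in this appendix may also depend on $a$. By Lemma 6, convergence of the losses follows once we show that $\boldsymbol\Phi$ converges in law in $L^p$. Lemma 7 applies to the network itself, because $\operatorname{tr}\Sigma_i\le K\rho^2N/\Lambda$.

### F.1 Singular Values of One Segment

We use the following result of Bassetti et al. (2024, Section 3.1). Fix $r$, and take $n$ independent $r\times r$ Wishart matrices with $N$ degrees of freedom and mean $I$. If $n/N\to a'>0$, the product $\bar V$ of their Cholesky factors converges in law.

Let $M$ be a product of $n$ independent $N\times N$ matrices with $\mathcal N(0,1/N)$ entries. By rotation invariance, the $r\times r$ corner of $M^\top M$ has the law of $\bar V\bar V^\top$. So every fixed corner converges in law. We recover the singular values from the corners, following an idea of Olshanski and Vershik (1996).

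**Lemma 11.** *Let $n/N\to a'>0$, and let $S(1)\ge S(2)\ge\cdots$ be the singular values of $M/\sqrt N$, padded with zeros. Then $\|S(k)\|_{L^m}\le Ce^{-ck}$ for large $N$, with constants depending on $a'$ and $m$. Moreover, $(S(k))_{k\ge1}$ converges in law.*

*Proof.* A $k\times k$ principal minor of $M^\top M$ has mean $\prod_{j<k}(1-j/N)^n$. The $k$-th elementary symmetric function of the $S(j)^2$ is at least $S(k)^{2k}$. Hence

$$\mathbb ES(k)^{2k}\le N^{-k}\binom Nk\prod_{j<k}(1-j/N)^n\le e^{-nk(k-1)/(2N)} .$$

This proves the bound when $2k\ge m$. For the remaining $k$, use $S(k)\le\|M\|_F/\sqrt N$ and the proof of Lemma 7.

In particular, the sequence is tight. The right singular vectors of $M$ can be taken Haar distributed and independent of $S$. Fixed corners of $\sqrt N$ times a Haar matrix converge to independent standard Gaussians. So along a subsequence on which $S$ converges, the tail bound shows that the $r\times r$ corner of $M^\top M$ converges in law to

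$$\Omega_r=\sum_kS(k)^2\xi_k\xi_k^\top,$$

where the $\xi_k\sim\mathcal N(0,I_r)$ are independent of each other and of the limit $S$. By the cited result, the law of $\Omega_r$ does not depend on the subsequence.

The nonzero eigenvalues of $\Omega_r/r$ are those of the matrix $(S(j)S(k)\,\xi_j\cdot\xi_k/r)_{j,k}$. Given $S$, its mean square Hilbert–Schmidt distance from $\operatorname{diag}(S(k)^2)$ is at most $2(\sum_kS(k)^2)^2/r$. By Weyl's inequality, its ordered eigenvalues converge in probability to the $S(k)^2$ as $r\to\infty$. The subsequential limit law is therefore unique. ∎

### F.2 Rounding the Layer Indices

Divide $[0,1]$ into $n$ equal cells. Set $c_j=\lfloor\Lambda(j-\frac12)/n\rfloor$ for $1\le j\le n$, and set $c_0=1$ and $c_{n+1}=L$.

Call a point of the cube *good* if no two coordinates lie in equal or adjacent cells, and no coordinate lies in an end cell. The other points have measure $O(1/n)$.

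Define $\Phi^{[n]}=0$ at points that are not good. At a good point, evaluate $\Phi$ after moving each index in cell $j$ to $c_j$ if it labels a forward word, and to $c_j-1$ if it labels a backward word. For large $N$ these moves preserve the order of the indices.

We move one index at a time. An index occurs in exactly two adjacent factors from (10), in the form $X^\top X'$. Raising a forward index, or lowering a backward index, replaces this product by $X^\top M^\top MX'$. Here $M$ is a product of at most $CN/n$ Gaussian layers or their transposes, and it is independent of $(X,X')$.

For a unit vector $x$, we have $\operatorname{Var}|Mx|^2\le(1+2/N)^{CN/n}-1\le C/n$. Polarization and Lemma 7 give

$$\mathbb E\|X^\top(M^\top M-I)X'\|_F^2\le\frac Cn\,\mathbb E\big[\|X\|_F^2\|X'\|_F^2\big]\le\frac Cn.$$

The remaining factors have bounded moments. By Cauchy–Schwarz, $\mathbb E|\Phi-\Phi^{[n]}|\le Cn^{-1/2}$ at good points. Interpolating with the higher moments in Lemma 7 yields

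$$
\lim_{n\to\infty}\limsup_{N\to\infty}\mathbb E\|\boldsymbol\Phi-\boldsymbol\Phi^{[n]}\|_p^p=0. \tag{17}
$$

### F.3 Convergence on a Fixed Grid

Fix $n$. For $0\le j\le n$, write $M_{c_{j+1},c_j}=\sqrt N\,O_jS_j\tilde O_j^\top$. The matrices $O_j,\tilde O_j$ are Haar orthogonal, $S_j$ is diagonal and ordered, and all are independent. Define

$$\Xi_j=\sqrt N\,\tilde O_j^\top O_{j-1}\quad(j\ge1),\qquad\xi=\sqrt N\,O_n^\top A_L^\top,\qquad\Gamma=\sqrt N\,\tilde O_0^\top A_0 .$$

These are independent of each other and of the $S_j$. The entries of $\xi$ and $\Gamma$ are independent standard Gaussians. For $i<j$,

$$M_{c_j,c_i}=\sqrt N\,O_{j-1}S_{j-1}\Xi_{j-1}\cdots\Xi_{i+1}S_i\tilde O_i^\top .$$

The outer orthogonal factors cancel wherever a word changes direction. So each nonzero value of $\Phi^{[n]}$ is a fixed power of $\Lambda/N$ times a finite alternating product. The diagonal matrices $S_j$ or $S_j^2$ alternate with the matrices $\Xi_j$, $\Xi_j^\top$ and $\rho^{-2}\Gamma\Sigma_i\Gamma^\top$. The two ends are vectors $\xi$ or $\rho^{-1}\Gamma b_i$.

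The entries of the nondiagonal factors have uniformly bounded moments. Every summation index in the product carries a singular value. By Lemma 11 and Hölder's inequality, restricting all summation indices to $\{1,\dots,r\}$ causes an $L^1$ error that tends to zero as $r\to\infty$, uniformly in large $N$.

The truncated products converge jointly in law, for the following reasons.

- The $S_j$ converge by Lemma 11.
- Fixed corners of the $\Xi_j$ converge to standard Gaussian arrays.
- In case (i), $\rho^2\to1+ad$, and the first $r$ rows of $\Gamma$ have a fixed law.
- In case (ii), $\rho^2\sim ad$. Entrywise in $L^2$, we have $\rho^{-1}\Gamma b_i\to0$ and $\rho^{-2}\Gamma\Sigma_i\Gamma^\top\to(s_i/a)I$, since the variances are $O(1/d)$.

Thus $\boldsymbol\Phi^{[n]}$ converges in law for each $n$. By (17), the laws of $\boldsymbol\Phi$ form a Cauchy sequence in the Prokhorov metric on a separable Banach space. They converge to the law of some $\boldsymbol\Phi^{(a)}$, and the losses converge in law to those given by $\Psi(\boldsymbol\Phi^{(a)})$. In case (ii), the construction of $\boldsymbol\Phi^{(a)}$ uses only $a$ and the $s_i$.

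### F.4 The Limit Is Random

At $\bar\eta=0$ we have $\mathcal L(t)=\mathcal L(0)$. By the central limit theorem, $\log|\mathsf q_0|^2$ converges in law to $\mathcal N(-a,2a)$.

In case (ii), (15) shows that $\mathcal L(0)-c_*$ converges to $s_*\bar\gamma^{-2}$ times a lognormal variable. In case (i), it converges to a nonconstant quadratic polynomial of a random vector that has a density. Neither limit is constant.

Suppose the limit at time $t$ were almost surely constant for infinitely many $\bar\eta\in[0,K]$. Take two independent copies of $\boldsymbol\Phi^{(a)}$. By Lemma 6, the difference of their losses is an entire function of $\bar\eta$. Almost surely it vanishes on a bounded, countably infinite set, and hence it vanishes at $\bar\eta=0$. This contradicts the previous paragraph. ∎
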